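# How many resources can pure dynamic programming handle in the resource constrained shortest path problem?

Claude

*Autonomous unpublished manuscript*

**Abstract** The resource constrained shortest path problem asks for a cheapest path between two nodes of a directed graph subject to $k$ additive budgets. For constant $k$, Horváth and Kis find a path of at most optimal cost that exceeds each budget by a factor of at most $1+\varepsilon$. Their algorithm is a pure dynamic program: it combines costs by minima and additions only, in an order that does not depend on the costs. We determine how far this method reaches. For any constant cost ratio $\alpha\ge1$ and any constant budget violation $\beta>1$, pure dynamic programs of polynomial size exist for all $n$-node instances if and only if $k=O(\log n/\log\log n)$. The main result is the lower bound. It needs no complexity assumption, and it holds for arbitrary $(\min,+)$ circuits, already on acyclic graphs with $0/1$ weights. In this model, size $2^{O(k\log k)}n^{O(1)}$ is achievable and size $2^{o(k\log k)}n^{O(1)}$ is not.

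**Keywords** resource constrained shortest path · multi-criteria approximation · pure dynamic programming · tropical circuits · lower bounds

## 1 Introduction

In the RESOURCE CONSTRAINED SHORTEST PATH problem (RCSPP), a directed graph $D=(V,A)$ with $n$ nodes and $m$ arcs comes with distinct terminals $s,t$, weights $\mathbf w:A\to\mathbb Q^k_{\ge0}$, budgets $\mathbf L\in\mathbb Q^k_{>0}$ and arc costs $c$. Call an $s$–$t$ path $P$ *$\beta$-feasible* if $\mathbf w(P)\le\beta\mathbf L$, and *feasible* if this holds with $\beta=1$. Let $\mathrm{OPT}_\beta(c)$ be the least cost of a $\beta$-feasible path. The task is to find a feasible path of cost $\mathrm{OPT}_1(c)$. We assume that a feasible path exists. Graphs have no parallel arcs unless stated otherwise.

Our starting point is the paper of Horváth and Kis [7]. They find a $(1+\varepsilon)$-feasible path of cost at most $\mathrm{OPT}_1(c)$ in time $O(m(n/\varepsilon)^k)$ for constant $k$. They also exclude a polynomial time multi-criteria approximation scheme when $k$ is part of the input, unless $P=NP$. Their reduction uses polynomially many resources, so a wide range of $k$ lies between the two results. We ask where in this range their method stops working.

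The algorithm of [7] rounds the weights and leaves the costs untouched. Once the graph, the weights and the budgets are known, it is a fixed sequence of minima and additions applied to the costs. Such algorithms are called *pure dynamic programs*, and their standard model is the *$(\min,+)$ circuit* [9,10]. This is an acyclic circuit with input gates holding the costs $c(a)$, binary gates computing a minimum or a sum, and one output. Its *size* is the number of gates. Initial values $0$ and $\infty$ can be eliminated when costs are nonnegative.

By an *instance* we mean the data $(D,s,t,\mathbf w,\mathbf L)$. An *$(\alpha;\beta)$-program* for an instance is a $(\min,+)$ circuit whose output $F$ satisfies

$$\mathrm{OPT}_\beta(c)\le F(c)\le\alpha\,\mathrm{OPT}_1(c)\qquad\text{for all }c:A\to\mathbb Q_{\ge0}.\tag{1}$$

This is the circuit counterpart of an $(\alpha;\beta,\dots,\beta)$-approximation algorithm, and [7] provides $(1;1+\varepsilon)$-programs. The circuit may depend on the instance in any way. Its subproblems need not be subpaths, and it may add the cost of an arc several times.

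*Related work* Lower bounds for $(\min,+)$ circuits go back to Jerrum and Snir [8]. See Jukna [9] for a survey, and Kluk and Nederlof [12] for recent bounds in terms of pathwidth. Jukna and Seiwert [10] proved superpolynomial bounds for circuits that approximate the cost. We know of no earlier result that locates the threshold on $k$ when the budgets may be violated. Bamas, Li and Rohwedder [3] remark informally that one can hope to absorb up to logarithmically many packing constraints into the subproblems of a dynamic program, if approximation is allowed. For $(\min,+)$ circuits we show that this fails, by a factor of order $\log\log n$.

For unrestricted $k$, Kasperski and Zieliński [11] give conditional hardness of violation $\log^{1-\varepsilon}k$. For fixed $k$, Ashvinkumar [2] obtains a near-linear time scheme that approximates the cost and all budgets. His dynamic program averages probabilities, so it is not pure.

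The closest lower bounds concern counting in data streams. Wang [16] shows that deterministic read-once branching programs need width $N^{\Omega(k)}$ to keep $k$ approximate counters for $N$ steps. Braverman, Garg and Woodruff [4] prove logarithmic memory bounds for the majority of random bits, and bounds for several copies of that problem. These results do not apply to circuits, which can combine partial solutions along any tree and try many roundings at once.

*Our results* The main result is a lower bound that holds for all constant values of $\alpha$ and $\beta$.

**Theorem 1** *For all constants $\alpha,\beta,d\ge1$ there is a constant $K$ with the following property. For every sufficiently large $n$ there is an acyclic instance with $n$ nodes, $k=\lceil K\ln n/\ln\ln n\rceil$ resources and $0/1$ weights for which every $(\alpha;\beta)$-program has size greater than $n^d$.*

A matching upper bound follows from two known ideas: repeated squaring with rounding, as in Zwick [17], and geometric grids, as in Papadimitriou and Yannakakis [13].

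**Theorem 2** *For $0<\varepsilon\le1$, every instance has a $(1;1+\varepsilon)$-program of size $O(q^{2k}n^3\log n)$, where $q=O(\varepsilon^{-1}\log n\log(n/\varepsilon))$ and the implied constants are absolute.*

**Corollary 1** *Fix $\alpha\ge1$ and $\beta>1$. The instances with $n$ nodes and $k(n)$ resources all have $(\alpha;\beta)$-programs of size $n^{O(1)}$ if and only if $k(n)=O(\log n/\log\log n)$. Over all instances, size $2^{O(k\log k)}n^{O(1)}$ is achievable and size $2^{o(k\log k)}n^{O(1)}$ is not.*

The factor $\log k$ in the exponent cannot be seen by cutting a path once. To join two halves of a path it suffices to know their common node and their weights up to $\varepsilon\mathbf L/2$. For fixed $\varepsilon$ this leaves only $2^{O(k)}n$ cases. Our proof therefore follows the computation through $k^{\Omega(1)}$ nested scales and adds up the information needed across them.

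## 2 Proof of Theorem 1

We may assume that $\alpha,\beta,d$ are integers. Put
$$h=\lfloor k^{1/4}\rfloor,\qquad B=k^8,\qquad N=B^h .$$
Asymptotic notation refers to $k\to\infty$ with $\alpha,\beta,d$ fixed. We often use that $h\ln N=o(k)$.

The instance $\mathcal I(k,W)$ has node classes $V_0=\{s\},V_1,\dots,V_{N-1},V_N=\{t\}$. Each inner class has $W$ nodes. For $x\in[N]=\{1,\dots,N\}$, *layer $x$* joins every node of $V_{x-1}$ to every node of $V_x$ by $2^k$ parallel arcs, one for each weight vector in $\{0,1\}^k$. All budgets equal $N/(3\beta)$.

**Theorem 3** *There is $\gamma=\gamma(\alpha,\beta,d)>0$ such that, for all large $k$ and all integers $W$ with $2^k\le W\le k^{\gamma k}$, every $(\alpha;\beta)$-program for $\mathcal I(k,W)$ has size greater than $W^d$.*

To deduce Theorem 1, take $K=1/\gamma(2\alpha,\beta,5d)$ and $W=\lfloor n^{1/4}\rfloor$. For large $n$, this $W$ lies in the required range. Subdivide every arc and put its weight on the first half. The resulting graph has no parallel arcs and at most $W^4$ nodes, and we pad it to $n$ nodes. Feeding $c(a)$ to both halves of each arc $a$ turns an $(\alpha;\beta)$-program for it into a $(2\alpha;\beta)$-program for $\mathcal I(k,W)$. Its size therefore exceeds $W^{5d}\ge n^d$.

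We now prove Theorem 3. Suppose that a program of size at most $W^d$ exists, and put $p=4d+4$. The constant $\gamma<1$ is specified in Section 2.4.

Sections 2.1 and 2.2 decompose the computation for a path into nested pieces, each of which constrains at most $p$ intervals of layers. Section 2.3 shows that a submartingale with few possible values cannot follow $k$ random walks. Section 2.4 encodes such walks in the weights of a feasible path. In Section 2.5 the pieces yield a submartingale that does follow them, a contradiction.

### 2.1 Parse trees and clusters

Associate a set of full binary trees with each gate. An input gate has one tree, a leaf marked by its arc. A minimum gate has the trees of both its predecessors. A sum gate $g$ has all trees with a root marked $g$, a left subtree from its first predecessor and a right subtree from its second. The trees of the output gate are the *parse trees*. By induction, $F(c)$ is the least total leaf cost of a parse tree.

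**Proposition 1** *The arcs at the leaves of any parse tree contain a $\beta$-feasible path. For every feasible path $P$, some parse tree has between $N$ and $\alpha N$ leaves, all marked by arcs of $P$.*

*Proof* For the first claim, give cost $0$ to the arcs at the leaves and cost $1$ to all others, and use the left inequality of (1). For the second, give cost $1$ to the arcs of $P$ and cost $\alpha N+1$ to all others, and use the right inequality. The tree obtained has at least $N$ leaves by the first claim. $\square$

We balance parse trees by using subtrees with one hole, as in the depth reduction of Valiant et al. [15]. Let $T_u$ be the subtree at a vertex $u$. A *cluster* is a vertex set $T_u$, or $T_u\setminus T_v$ for a proper descendant $v$ of $u$. We call $u$ its *top* and $v$ its *hole*. Write $|C|\ge1$ for the number of leaves of the parse tree that lie in the cluster $C$.

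**Proposition 2** *Let $C$ be a cluster and $\ell\ge1$ an integer. The leaves in $C$ can be covered by at most $3+6|C|/\ell$ disjoint clusters contained in $C$, each with at most $\ell$ leaves. For $\ell=1$ these can be taken to be single leaves.*

*Proof* Select every $\lceil\ell/2\rceil$-th leaf in $C$ from left to right. Also select the hole, if there is one, and regard it as an extra leaf. If nothing is selected, $C$ itself will do.

Otherwise, let $r\le1+2|C|/\ell$ vertices be selected. Delete them and all their lowest common ancestors, $2r-1$ vertices in total. Each remaining component has exactly one deleted vertex directly below it. Hence the components are clusters, and there are at most $2r-1$ of them. The leaves of a component form at most two runs of unselected leaves, so there are at most $2(\lceil\ell/2\rceil-1)<\ell$ of them. Take the components together with the selected leaves of $C$. $\square$

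Consider a parse tree with at most $\alpha N$ leaves. Its *hierarchy* has the whole tree at level $0$. For $j=1,\dots,h$, apply Proposition 2 with $\ell=B^{h-j}$ to each cluster of level $j-1$. The resulting clusters are its *children* and have level $j$. The clusters of level $h$ are the leaves. The number $n_j$ of clusters of level $j$ satisfies $n_j\le3n_{j-1}+6\alpha B^j$, so

$$n_j\le12\alpha B^j.\tag{2}$$

The *type* of a cluster in a hierarchy consists of the mark of its top, the mark of its hole (if any), its number of leaves and its level. For large $k$ there are at most $W^{2d+1}$ types.

For a type $\lambda$, consider all clusters, in all parse trees, that agree with $\lambda$ in the first three items. Let $\mathcal M(\lambda)$ be the family of their sets of leaf arcs. Replacing a cluster by one with the same top and hole marks gives another parse tree. So if a cluster of type $\lambda$ has children of types $\lambda_1,\dots,\lambda_r$, then

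$$Q_1\in\mathcal M(\lambda_1),\dots,Q_r\in\mathcal M(\lambda_r)\quad\Longrightarrow\quad Q_1\cup\dots\cup Q_r\in\mathcal M(\lambda).\tag{3}$$

### 2.2 A type depends on few nodes

This step adapts the sunflower argument used for monotone circuits by Razborov [14] and by Alon and Boppana [1]. Like the lifting theorem of Garg et al. [6], it turns a small circuit into a derivation whose lines involve few variables.

A *labelling* $\sigma$ is a partial map from the inner nodes to $\{0,\dots,N\}$. We always set $\sigma(s)=0$ and $\sigma(t)=\lceil N/2\rceil$. For a resource $i$, the labelling *$i$-supports* an arc set $Q$ if every arc $a=(u,v)$ of $Q$ has both ends labelled and
$$\sigma(v)\le\sigma(u)+\mathbf w_i(a).$$
Every $s$–$t$ path in such a set has $i$-th weight at least $N/2$, so it is not $\beta$-feasible.

Let $\lambda$ be a type of level $j$. We say that $\sigma$ *forces* $(\lambda,i)$ if, for every set $X$ of at most $3\alpha Nj$ nodes, some extension of $\sigma$ labels no new node of $X$ and $i$-supports a member of $\mathcal M(\lambda)$.

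Let $U=\{u_1,\dots,u_{N-1}\}$ with $u_x\in V_x$. The *core* of $\lambda$ is the union of the domains of all labellings that have domain in $U$ and, for some $i$, are inclusion-minimal among those forcing $(\lambda,i)$.

**Proposition 3** *For large $k$, the set $U$ can be chosen so that every core has fewer than $p$ nodes.*

*Proof* View labellings as sets of (node, label) pairs, and put $r=3\alpha Nh(N+1)+1$. An *$r$-sunflower* is a family of $r$ distinct sets whose pairwise intersections all equal one set, its *kernel*. The lemma of Erdős and Rado [5] states that a family of $\ell$-element sets without an $r$-sunflower has at most $\ell!\,(r-1)^\ell$ members.

The minimal labellings forcing $(\lambda,i)$ contain no $r$-sunflower. Suppose they did, and let an admissible set $X$ be given. Fewer than $r$ pairs have their node in $X$, so some member of the sunflower has no such pair outside the kernel. Extend that member without labelling new nodes of $X$. This shows that the kernel forces $(\lambda,i)$, contradicting minimality.

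Fix $\lambda$, a set $Y$ of fewer than $p$ nodes, and $1\le\ell\le N$. Group the minimal forcing labellings by $i$ and by their restriction to $Y$. By the sunflower lemma, the number with exactly $\ell$ domain nodes outside $Y$ is at most
$$k(N+2)^p\,\ell!\,r^\ell\le\Gamma^\ell,\qquad\text{where }\Gamma=k(N+2)^pNr=e^{o(k)}.$$

Choose the nodes $u_x$ independently and uniformly. Suppose that the core of $\lambda$ has at least $p$ nodes. Then we can list minimal forcing labellings with domains in $U$, each adding a new node, and stop as soon as their domains cover some number $\ell\ge p$ of nodes. There are at most $2^\ell$ ways to write $\ell$ as an ordered sum of positive integers. Hence there are at most $(2\Gamma)^\ell$ candidate lists covering $\ell$ nodes. Each has its domains in $U$ with probability at most $W^{-\ell}$.

Since $2\Gamma\le\sqrt W$, the core is too large with probability at most $\sum_{\ell\ge p}W^{-\ell/2}\le2W^{-2d-2}$. A union bound over the types completes the proof. $\square$

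Fix such a set $U$. A *profile* is a labelling $\pi$ with domain $U$. We write it as $(\pi_0,\dots,\pi_N)$, including the fixed labels of $s$ and $t$. The pair $(\lambda,i)$ *accepts* $\pi$ if some restriction of $\pi$ forces $(\lambda,i)$. Acceptance depends only on the values of $\pi$ on the core of $\lambda$.

For $Z\subseteq I\subseteq[N]$, a profile *obeys* $(I,Z)$ if
$$\pi_x\le\pi_{x-1}+1\quad(x\in I),\qquad\pi_x\le\pi_{x-1}\quad(x\in Z).$$
We call $(I,Z)$ *sufficient* for $(\lambda,i)$ if every profile obeying it is accepted. Informally, $I$ contains the layers that the type relies on, and $Z$ contains those where it relies on zero weight. We use the same terms for a cluster as for its type.

The indices of the core nodes, together with $0$ and $N$, cut $[N]$ into at most $p$ intervals $\{y+1,\dots,y'\}$. We call them the *gaps* of the type.

**Proposition 4** *The following hold in every hierarchy and for every resource $i$.*

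a) *Let a leaf be marked by an arc $a$ of layer $x$ with both ends in $U\cup\{s,t\}$. Then $(\{x\},\{x\})$ is sufficient for it. If $\mathbf w_i(a)=1$, so is $(\{x\},\emptyset)$.*

b) *If $(I_1,Z_1),\dots,(I_r,Z_r)$ are sufficient for the respective children of $C$, then $(\bigcup I_l,\bigcup Z_l)$ is sufficient for $C$.*

c) *Let $(I,Z)$ be sufficient for $C$, and let $I'$ be the union of the gaps of $C$ contained in $I$. Then $(I',Z\cap I')$ is sufficient for $C$.*

d) *If $(I,Z)$ is sufficient for the cluster of level $0$, then $I=[N]$ and $|Z|\ge N/2$.*

*Proof* a) A profile obeying the pair already $i$-supports $\{a\}$.

b) Let $C$ have level $j-1$ and children $C_1,\dots,C_r$, and let $\pi$ obey the union. For each $l$, some restriction $\sigma_l$ of $\pi$ forces $(C_l,i)$. We show that $\pi$ forces $(C,i)$.

Let $|X|\le3\alpha N(j-1)$. Extend $\sigma_1,\dots,\sigma_r$ in turn, each time avoiding $X$, $U$ and all nodes added so far. Only ends of the supported arcs need to be added, so step $l$ adds at most $2|C_l|$ nodes. The set to be avoided therefore always has at most $|X|+N+2\alpha N\le3\alpha Nj$ nodes. The extensions are consistent with each other and with $\pi$. By (3), their union with $\pi$ is an extension of the required kind.

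c) Let $\pi$ obey $(I',Z\cap I')$. In each gap $\{y+1,\dots,y'\}$ not contained in $I$, choose $x\notin I$. Reset the profile to $\pi_y$ on positions $y,\dots,x-1$ and to $\pi_{y'}$ on positions $x,\dots,y'$. The new profile obeys $(I,Z)$, so it is accepted. It agrees with $\pi$ on the core, so $\pi$ is accepted too.

d) For the type $\lambda$ of this cluster, every member of $\mathcal M(\lambda)$ contains a $\beta$-feasible path by Proposition 1. Thus no profile is accepted, and none obeys $(I,Z)$. If $I\ne[N]$, a profile with a single jump outside $I$ would obey it. If $|Z|<N/2$, so would a profile that rises by one at $\lceil N/2\rceil$ layers outside $Z$ and is otherwise constant. $\square$

### 2.3 An entropy inequality

For vectors in $\mathbb R^k$ we use the normalized inner product $\langle\mathbf a,\mathbf b\rangle=\frac1k\sum_i\mathbf a_i\mathbf b_i$, its norm $\|\cdot\|$, and the coordinatewise product $\mathbf a\circ\mathbf b$. Entropy $\mathrm H$ is measured in nats. The next proof sums, over all pairs of times, the information that a later state holds about an earlier step. This idea is due to Braverman, Garg and Woodruff [4].

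**Proposition 5** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_h$, $h\ge2$, be a filtration of a finite probability space. Let $\mathbf y_j\in\{-1,1\}^k$ and $\boldsymbol\zeta_j,\boldsymbol\Lambda_j\in[0,1]^k$ be adapted to it. Assume that*

- *every coordinate of $(\boldsymbol\zeta_j)$ is a submartingale, and each $\boldsymbol\zeta_j$ takes at most $S$ values;*
- *$\mathrm H(\mathbf y_j\mid\mathcal F_{j-1})\ge k\ln2-\Delta$ for $1\le j\le h$;*
- *$\boldsymbol\Lambda_j-\boldsymbol\Lambda_{j-1}=\mathbf v_j\circ\mathbf y_j$, where $\mathbf v_j$ is $\mathcal F_{j-1}$-measurable with entries of absolute value at most $h^{-1/2}$.*

*Then*
$$\mathbb E\langle\boldsymbol\Lambda_0,\boldsymbol\zeta_0\rangle-\mathbb E\langle\boldsymbol\Lambda_h,\boldsymbol\zeta_h\rangle\le\sqrt{\frac{2h\Delta}k}+\frac2{\ln h}+2\sqrt{\frac{h\Delta+2\ln S}{k\ln h}}.$$

*Proof* Put $\mathbf e_j=\mathbf v_j\circ\mathbf y_j$. Let $\mathcal G\supseteq\mathcal F_{j-1}$ be a $\sigma$-algebra, and let $\delta=k\ln2-\mathrm H(\mathbf y_j\mid\mathcal G)$. A random sign with mean $\mu$ has entropy at most $\ln2-\mu^2/2$. Subadditivity of entropy then gives $\mathbb E\|\mathbb E[\mathbf y_j\mid\mathcal G]\|^2\le2\delta/k$. By Cauchy–Schwarz, every $\mathcal G$-measurable vector $\mathbf g$ satisfies

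$$|\mathbb E\langle\mathbf e_j,\mathbf g\rangle|\le\sqrt{\frac{2\delta}{hk}}\,\sqrt{\mathbb E\|\mathbf g\|^2}.\tag{4}$$

The increment of $\langle\boldsymbol\Lambda_j,\boldsymbol\zeta_j\rangle$ at step $j$ equals
$$\langle\boldsymbol\Lambda_{j-1},\boldsymbol\zeta_j-\boldsymbol\zeta_{j-1}\rangle+\langle\mathbf e_j,\boldsymbol\zeta_{j-1}\rangle+\langle\mathbf e_j,\boldsymbol\zeta_j-\boldsymbol\zeta_{j-1}\rangle.$$
The first term has nonnegative expectation. By (4), the expectations of the second terms sum to at least $-\sqrt{2h\Delta/k}$.

For the third terms, set $\boldsymbol\zeta_j=\boldsymbol\zeta_h$ for $j>h$. For integers $1\le u\le\sqrt h$ define
$$\mathbf g_{j,u}=\boldsymbol\zeta_{j-1+u}-\boldsymbol\zeta_{j-1},\qquad\kappa_u=\sum_{j=1}^h\mathbb E\langle\mathbf e_j,\mathbf g_{j,u}\rangle.$$
It remains to bound $|\kappa_1|$. We use three estimates.

First, $\mathbb E[\boldsymbol\zeta_{j-1+u}-\boldsymbol\zeta_j\mid\mathcal F_j]$ is a nonnegative vector, and $\mathbf e_j$ is $\mathcal F_j$-measurable. Telescoping gives

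$$|\kappa_u-\kappa_1|\le h^{-1/2}\sum_{j=1}^h\mathbb E\langle\mathbf 1,\boldsymbol\zeta_{j-1+u}-\boldsymbol\zeta_j\rangle\le uh^{-1/2}.\tag{5}$$

Second, $\mathbb E\langle\boldsymbol\zeta_{j-1},\mathbf g_{j,u}\rangle\ge0$, so

$$\sum_{j=1}^h\mathbb E\|\mathbf g_{j,u}\|^2\le\sum_{j=1}^h\left(\mathbb E\|\boldsymbol\zeta_{j-1+u}\|^2-\mathbb E\|\boldsymbol\zeta_{j-1}\|^2\right)\le u.\tag{6}$$

Third, let $T=j-1+u$ and $\delta_{j,u}=k\ln2-\mathrm H(\mathbf y_j\mid\mathcal F_{j-1},\boldsymbol\zeta_T)$. By the symmetry of conditional mutual information,
$$\delta_{j,u}\le\Delta+\mathrm H(\boldsymbol\zeta_T\mid\mathcal F_{j-1})-\mathrm H(\boldsymbol\zeta_T\mid\mathcal F_j).$$
For fixed $T$, these entropy differences are nonnegative and sum over $j$ to at most $\ln S$. There are at most $2h$ values of $T$, so

$$\sum_{j,u}\delta_{j,u}\le h^2\Delta+2h\ln S.\tag{7}$$

Let $G=\sum_{u\le\sqrt h}1/u\ge\frac12\ln h$. Apply (5), then (4) to each $\mathbf g_{j,u}$, and then Cauchy–Schwarz with (6) and (7):
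$$G|\kappa_1|\le1+\sum_u\frac{|\kappa_u|}u\le1+\sqrt{\frac2{hk}\sum_{j,u}\delta_{j,u}}\ \sqrt{\sum_{j,u}\frac{\mathbb E\|\mathbf g_{j,u}\|^2}{u^2}}\le1+\sqrt{\frac{2G(h\Delta+2\ln S)}k}.$$
Dividing by $G$ finishes the proof. $\square$

### 2.4 A random feasible path

Define
$$\eta=\frac1{3\alpha},\qquad\theta=\sqrt{6\beta},\qquad\tau=4p\Big(\theta+\frac2{\sqrt\eta}\Big),\qquad f(z)=\min\{1,\max\{0,z-\tau\}\}.$$
Let $\nu$ be the expectation of $f(Y/\sqrt h)$, where $Y$ is a sum of $h$ independent fair signs. Let $2\nu_0>0$ be the expectation of $f$ at a standard normal variable. By the central limit theorem, $\nu\ge\nu_0$ for large $k$. We take
$$\gamma=\frac{(\eta\nu_0)^2}{512(2d+1)}.$$

For $1\le j\le h$, divide $[N]$ into $B^j$ intervals of length $B^{h-j}$, the *$j$-blocks*. Give each block $b$ of each level an independent uniform vector $\boldsymbol\xi(b)\in\{-1,1\}^k$. For $x\in[N]$ define $\boldsymbol\omega(x)\in\{0,1\}^k$ by
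$$\boldsymbol\omega_i(x)=1\iff\sum_{b\ni x}\boldsymbol\xi_i(b)\ge\theta\sqrt h,$$
where the sum runs over the $h$ blocks containing $x$. Let $P_{\boldsymbol\xi}$ be the path through $U$ whose arc in layer $x$ has weight $\boldsymbol\omega(x)$.

Call $\boldsymbol\xi$ *good* if $P_{\boldsymbol\xi}$ is feasible and the following holds. Whenever $b_j$ is a $j$-block for $j=1,\dots,h$, and a layer $x$ lies in at least $h/(4p)$ of these blocks, we have

$$\frac1k\sum_{i=1}^kf\Big(h^{-1/2}\sum_{j=1}^h\boldsymbol\xi_i(b_j)\Big)\big(1-\boldsymbol\omega_i(x)\big)\le\frac{\eta\nu}2.\tag{8}$$

**Proposition 6** *The assignment $\boldsymbol\xi$ is good with probability $1-o(1)$.*

*Proof* Chebyshev's inequality gives $\mathbb E\,\boldsymbol\omega_i(x)\le1/(6\beta)$. The averages of $\boldsymbol\omega_i$ over the $B$ blocks of level $1$ are independent. By Hoeffding's inequality, some budget is exceeded with probability at most $k\exp(-2B/(6\beta)^2)=o(1)$.

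Now fix $x,b_1,\dots,b_h$ with $x$ in exactly $r\ge h/(4p)$ of the blocks, and fix $i$. Put $Y=\sum_j\boldsymbol\xi_i(b_j)$ and $Y'=\sum_{b\ni x}\boldsymbol\xi_i(b)$. These sums share $r$ terms. Given $Y$, its terms are exchangeable with a fixed sum, so they have mean $Y/h$ and nonpositive covariances. The other terms of $Y'$ are independent fair signs. Thus, given $Y$, the sum $Y'$ has mean $rY/h$ and variance at most $h$.

If $f(Y/\sqrt h)>0$, this mean is at least $(\theta+2/\sqrt\eta)\sqrt h$. Chebyshev's inequality then gives $\Pr[\boldsymbol\omega_i(x)=0\mid Y]\le\eta/4$. Hence each summand in (8) has expectation at most $\eta\nu/4$.

The $k$ summands are independent and lie in $[0,1]$, so (8) fails with probability at most $\exp(-k\eta^2\nu_0^2/8)$. There are at most $N^{h+1}=e^{o(k)}$ choices of $x,b_1,\dots,b_h$, and a union bound applies. $\square$

### 2.5 Proof of Theorem 3

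For each good $\boldsymbol\xi$, fix a parse tree for $P_{\boldsymbol\xi}$ as in Proposition 1, and its hierarchy. Let $C_0$ be the cluster of level $0$.

*The layers of a cluster.* For a leaf of layer $x$ put $I(C)=\{x\}$. For a cluster $C$ of level less than $h$, let $I(C)$ be the union of those gaps of $C$ that are covered by the sets $I(C')$ of its children $C'$. By induction, $|I(C)|\le|C|$. By Proposition 4 a)–c), the pair $(I(C),I(C))$ is sufficient for $C$ and every $i$. In particular $I(C_0)=[N]$.

Each $I(C)$ is a union of at most $p$ intervals. If $C$ has level $j\ge1$, each of these intervals meets at most two $j$-blocks.

Let $C$ have level $j-1$. Call a $j$-block *crowded* in $C$ if it meets $I(C')$ for more than $\sqrt B$ children $C'$. Let $R(C)$ be the union of the crowded blocks, with $R(C)=\emptyset$ at level $h$. Let $\rho(C)$ be the sum of $|R(\cdot)|$ over $C$ and all its descendants in the hierarchy. By (2), for large $k$,

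$$\rho(C_0)\le\sum_{j=1}^h\frac{2p\,n_j}{\sqrt B}\,B^{h-j}\le\frac{24p\alpha h}{k^4}\,N\le\frac N6.\tag{9}$$

Put $J(C_0)=[N]$. For a child $C'$ of $C$, put $J(C')=J(C)\cap(I(C')\setminus R(C))$.

*The potential.* Define
$$z_i(C)=\min\{|Z\cap J(C)|:(I(C),Z)\text{ is sufficient for }(C,i)\},$$
$$\boldsymbol\zeta_i(C)=\frac{\max\{0,\,z_i(C)-\rho(C)\}}{|C|}\in[0,1].$$
Take optimal sets $Z$ for the children of $C$ and apply Proposition 4 b) and c). This gives $z_i(C)\le|R(C)|+\sum_{C'}z_i(C')$. Since $\rho(C)=|R(C)|+\sum_{C'}\rho(C')$, we obtain

$$\boldsymbol\zeta(C)\le\sum_{C'\text{ child of }C}\frac{|C'|}{|C|}\,\boldsymbol\zeta(C').\tag{10}$$

Proposition 4 d), inequality (9) and $|C_0|\le\alpha N$ give $\boldsymbol\zeta(C_0)\ge\eta\mathbf 1$. For a leaf $C$ of layer $x$, Proposition 4 a) gives $\boldsymbol\zeta(C)\le\mathbf 1-\boldsymbol\omega(x)$. Moreover, $\boldsymbol\zeta(C)=\mathbf 0$ if $J(C)=\emptyset$.

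Sufficiency depends only on the type and on $U$, and $U$ was chosen before $\boldsymbol\xi$. So $\boldsymbol\zeta(C)$ is determined by the type of $C$ and by $I(C)$, $J(C)$ and $\rho(C)$. Each set $I(C')\setminus R(C)$ is again a union of at most $p$ intervals, and $J(C)$ is an intersection of at most $h$ such sets. Hence the number $S$ of vectors $\boldsymbol\zeta(C)$, over all good $\boldsymbol\xi$ and all $C$, is at most $W^{2d+1}(N+1)^{2p(h+1)+1}$. Therefore

$$\ln S\le(2d+1)\gamma k\ln k+o(k).\tag{11}$$

*A random descent.* Choose a good $\boldsymbol\xi$ uniformly. For $j=1,\dots,h$ do the following.

1. Choose a child $C_j$ of $C_{j-1}$ with probability $|C_j|/|C_{j-1}|$.
2. If $J(C_j)\ne\emptyset$, choose $b_j$ uniformly among the at most $2p$ blocks of level $j$ that meet $J(C_j)$, and put $\mathbf y_j=\boldsymbol\xi(b_j)$. Otherwise let $\mathbf y_j$ be a new uniform vector of signs.

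From now on $\boldsymbol\zeta_j$ denotes the vector $\boldsymbol\zeta(C_j)$. Let $\mathcal F_j$ be generated by $\boldsymbol\zeta_0,\dots,\boldsymbol\zeta_j$ and $\mathbf y_1,\dots,\mathbf y_j$. By (10), $(\boldsymbol\zeta_j)$ is a submartingale when we condition on $\boldsymbol\xi$ and all earlier choices. It is therefore one for $(\mathcal F_j)$ as well.

*The signs have almost full entropy.* Fix $j$. For an atom $E$ of $\mathcal F_{j-1}$, let $\mathcal L_E$ be the set of vectors that $\mathbf y_j$ takes with conditional probability greater than $N^22^{-k}$. This is a fixed set of at most $2^k/N^2$ vectors. For large $k$ there are at most $(2^kS)^h\le e^{k^2}$ atoms.

For an unconditioned $\boldsymbol\xi$, the probability that at least $k^2$ of the $j$-blocks have their vector in a given $\mathcal L_E$ is at most $N^{k^2}N^{-2k^2}$. By Proposition 6, conditioning on goodness at most doubles this. So, except with probability $2(e/N)^{k^2}$, every $\mathcal L_E$ contains the vectors of fewer than $k^2$ blocks of level $j$.

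Condition on $\boldsymbol\xi$ and all choices before step $j$; these determine the current atom $E$. A block crowded in $C_{j-1}$ is never chosen. Any other $j$-block can be chosen from at most $\sqrt B$ children, so it is chosen with probability at most $\sqrt B\,B^{h-j}/|C_{j-1}|$. Also, by (2),
$$\mathbb E\big[\,1/|C_{j-1}|\ \big|\ \boldsymbol\xi\,\big]=n_{j-1}/|C_0|\le12\alpha B^{j-1}/N.$$
Adding the case in which $\mathbf y_j$ is newly drawn, we get for large $k$
$$\Pr[\mathbf y_j\in\mathcal L_E]\le2(e/N)^{k^2}+\frac{12\alpha k^2}{\sqrt B}+\frac1{N^2}\le\frac1k.$$
It follows that $\mathrm H(\mathbf y_j\mid\mathcal F_{j-1})\ge(1-1/k)(k\ln2-2\ln N)$. We may thus take $\Delta=2\ln N+1$ in Proposition 5, and $h\Delta=o(k)$.

*The test process.* Let $f_j(z)=\mathbb E f((z+Y)/\sqrt h)$, where $Y$ is a sum of $h-j$ independent fair signs. Let $\boldsymbol\Lambda_j$ be obtained by applying $f_j$ to each coordinate of $\mathbf y_1+\dots+\mathbf y_j$. Since $f_{j-1}(z)=\frac12(f_j(z+1)+f_j(z-1))$, we have
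$$f_j(z\pm1)-f_{j-1}(z)=\pm\tfrac12\big(f_j(z+1)-f_j(z-1)\big).$$
This has absolute value at most $h^{-1/2}$, because $f$ is $1$-Lipschitz. All hypotheses of Proposition 5 now hold. Using (11) and $\ln h=(\frac14+o(1))\ln k$, we obtain

$$\mathbb E\langle\boldsymbol\Lambda_0,\boldsymbol\zeta_0\rangle-\mathbb E\langle\boldsymbol\Lambda_h,\boldsymbol\zeta_h\rangle\le2\sqrt{8(2d+1)\gamma}+o(1)=\frac{\eta\nu_0}4+o(1).\tag{12}$$

*The contradiction.* Since $\boldsymbol\Lambda_0=\nu\mathbf 1$, we have $\mathbb E\langle\boldsymbol\Lambda_0,\boldsymbol\zeta_0\rangle\ge\eta\nu$.

For the final value, condition on $\boldsymbol\xi$ and $C_0,\dots,C_h$. If $J(C_h)=\emptyset$, then $\boldsymbol\zeta_h=\mathbf 0$. Otherwise $J(C_h)=\{x\}$, and $x\in J(C_j)$ for every $j$. The blocks $b_j$ are then independent, and each contains $x$ with probability at least $1/(2p)$. By the Chernoff bound, at least $h/(4p)$ of them contain $x$, except with probability $e^{-h/(16p)}$. In that case (8) and $\boldsymbol\zeta_h\le\mathbf 1-\boldsymbol\omega(x)$ give $\langle\boldsymbol\Lambda_h,\boldsymbol\zeta_h\rangle\le\eta\nu/2$.

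Hence $\mathbb E\langle\boldsymbol\Lambda_h,\boldsymbol\zeta_h\rangle\le\eta\nu/2+o(1)$. The left side of (12) is therefore at least $\eta\nu_0/2-o(1)$, which is impossible for large $k$. This proves Theorem 3, and with it Theorem 1. $\square$

## 3 Proof of Theorem 2

Scale the weights so that $\mathbf L=\mathbf 1$. Put
$$r=\lceil\log_2n\rceil,\qquad\delta=\frac{\varepsilon}{4(r+1)},\qquad g=\frac{\varepsilon}{4n}.$$
For a nonnegative vector $\mathbf z$, let $\mathrm{up}(\mathbf z)$ round each coordinate up to the least number of the form $g(1+\delta)^l$, with $l\ge0$ an integer, that is not smaller. A *pattern* is a vector whose coordinates have this form and are at most $1+\varepsilon$. There are $q^k$ patterns, with $q$ as in the theorem.

The program has an entry $\chi_j(u,v,\mathbf z)$ for $0\le j\le r$, all nodes $u,v$ and every pattern $\mathbf z$. Let $\chi_0(u,v,\mathbf z)=c(a)$ if $a=(u,v)$ is an arc with $\mathrm{up}(\mathbf w(a))=\mathbf z$, and let it be $\infty$ otherwise. For $j\ge1$, let $\chi_j(u,v,\mathbf z)$ be the minimum of $\chi_{j-1}(u,v,\mathbf z)$ and all sums
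$$\chi_{j-1}(u,v',\mathbf z')+\chi_{j-1}(v',v,\mathbf z'')\qquad\text{with }\mathrm{up}(\mathbf z'+\mathbf z'')=\mathbf z.$$
The output is $\min_{\mathbf z}\chi_r(s,t,\mathbf z)$. Each tuple $(j,u,v',v,\mathbf z',\mathbf z'')$ is used at most once, so the size is $O(q^{2k}n^3\log n)$.

Every finite entry $\chi_j(u,v,\mathbf z)$ is the cost of a $u$–$v$ walk of weight at most $\mathbf z$. Removing cycles increases neither the cost nor the weights. So the output is at least $\mathrm{OPT}_{1+\varepsilon}(c)$.

Conversely, let $Q$ be a $u$–$v$ subpath of a feasible path, with $1\le|Q|\le2^j$ arcs. We claim that $\chi_j(u,v,\mathbf z)\le c(Q)$ for some pattern
$$\mathbf z\le(1+\delta)^{j+1}\big(\mathbf w(Q)+|Q|\,g\,\mathbf 1\big).$$
The right side is at most $e^{\varepsilon/4}(1+\varepsilon/4)\mathbf 1\le(1+\varepsilon)\mathbf 1$, so any rounded vector below it is a pattern. The claim is clear for a single arc. A longer $Q$ splits into two subpaths of at most $2^{j-1}$ arcs each. Apply induction to both; rounding the sum of their patterns loses a factor of at most $1+\delta$. Taking $Q$ to be an optimal path shows that the output is at most $\mathrm{OPT}_1(c)$. $\square$

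*Proof of Corollary 1* Take $\varepsilon=\min\{1,\beta-1\}$ in Theorem 2. Then $q^{2k}=2^{O(k)}(\ln n)^{4k}$. This is polynomial in $n$ when $k=O(\log n/\log\log n)$. It is always at most $2^{O(k\log k)}n$, since $(\ln n)^{4k}\le(4k)!\,n$.

If $k(n)$ is not $O(\log n/\log\log n)$, then for every $d$ it exceeds the value of $k$ in Theorem 1 for infinitely many $n$. Adding resources of zero weight to those instances excludes size $n^d$. Finally, a bound $2^{o(k\log k)}n^d$ equals $n^{d+o(1)}$ on the instances that Theorem 1 provides for the exponent $d+1$, a contradiction. $\square$

## 4 Final remarks

Pure dynamic programming carries the guarantee of Horváth and Kis, for fixed $\varepsilon$, from constantly many resources to $O(\log n/\log\log n)$ resources. Beyond that point, programs of polynomial size cannot even guarantee constant factors for both the cost and the budgets.

Theorem 1 concerns $(\min,+)$ circuits only. It is not a hardness result for algorithms that branch on the costs or use other operations, such as the averaging in [2].

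The proof gives $K=\exp(O(d^2(\alpha+\beta)))$ in Theorem 1, whereas Theorem 2 only requires $K$ to grow linearly with $d$ when $\beta>1$. We leave open the true dependence on $d$, and the least size of a program for $k=\Theta(\log n)$, which we have shown to be superpolynomial and at most $n^{O(\log\log n)}$.
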